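# Optimal bias and stratification for particle approximations of Boltzmann-like equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Boltzmann-like equation with bounded collision rate, normalized to one, is solved up to time $T$ by $n$ particles that change their states only in pair collisions. For the usual process the bias and variance generally have order $1/n$, and stratifying the initial distribution removes only a part of them. We allow the schedule of collisions to be drawn in advance. For fixed $T$ and large $n$, the smallest total variation bias at time $T$, in the worst case over equations, is then exactly $(1-e^{-T})^n$. It is attained by a scheme that does not depend on the equation, uses no more collisions on average than the usual process, and has variance $o(1/n)$ for every bounded measurable observable. A second scheme has bias at most $\exp(-cne^{-T}/(1+T)^2)$ for whole trajectories whenever $n\ge C(1+T)^3e^T$. Consequently $n$ particles can follow every such equation up to time $(1-o(1))\ln n$, and this is optimal. The usual process can fail after time $\frac12\ln n$.

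**Keywords and phrases:** Boltzmann-like equations, propagation of chaos, recollisions, Wild sums, stratification technique.

---

## 1 Introduction

The problem is best seen on the standard algorithm. Consider the equation on probability measures

$$\mu_t=e^{-t}\mu+\int_0^te^{-(t-s)}\int_{D^2}K(\,\cdot\,;x,y)\,\mu_s(dx)\mu_s(dy)\,ds, \tag{1}$$

where $K(\,\cdot\,;x,y)$ is the law of the new state of a particle $x$ after a collision with a particle $y$. In the process of Kac (1956), each pair among $n$ particles collides at rate $1/(n-1)$. About $nT/2$ collisions occur before time $T$, and each respects the conservation laws of the model. A functional $\psi(\mu_T)$ is estimated by $\psi(\xi_T)$, where $\xi_t$ is the empirical measure. The error is

$$\Big(\psi(\xi_T)-\psi(\mu_T(\xi_0))\Big)+\Big(\psi(\mu_T(\xi_0))-\psi(\mu_T)\Big), \tag{2}$$

where $\mu_T(\xi_0)$ is the solution started from $\xi_0$.

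Golyandina and Nekrutkin (2000) proved, under smoothness conditions, that stratified initial states make the mean and the mean square of the second term $o(1/n)$. The first term remains. Fresh randomness in the collisions gives it a variance of order $1/n$. Recollisions, which make colliding particles dependent, give it a bias of order $1/n$. We ask how small the *whole* error can be for $n$ colliding particles, and for how long it can stay small.

Section 2 defines *schemes*, in which the times, pairs and random numbers of all collisions are drawn beforehand, without reference to the equation. It also gives a simple obstruction: for a certain equation, every $n$-particle collision process has bias at least $(1-e^{-T})^n$.

Section 3 shows that this obstruction is nearly sharp, uniformly in time. For $n\ge C(1+T)^3e^T$, Theorem 3.1 gives a scheme in which each trajectory has the exact limiting law, up to an error $\exp(-cne^{-T}/(1+T)^2)$ in total variation. Thus the number of particles needed to follow all equations (1) up to time $T$ is $e^T$, within a power of $T$.

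The schedule is built backwards in time, and particles with a common descendant avoid each other. Choosing partners at random under this restriction would suggest the threshold $e^{2T}$. To reach $e^T$ we keep the sets of descendants inside intervals and use a colouring of the interval graph.

Section 4 treats fixed $T$ and large $n$. The scheme of Theorem 4.1 attains the bound $(1-e^{-T})^n$ exactly and has variance $o(1/n)$, for merely measurable data. For smooth functions of finitely many bounded observables, the whole of (2) then has mean and mean square $o(1/n)$. For Lipschitz models in $\mathbb R^d$, state-dependent pairing improves the variance of bounded Lipschitz observables to $O(n^{-1-\alpha})$ with the same bias (Theorem 4.2). The examples include hard spheres with Gaussian tails, for which the bias decreases faster than any power of $n$.

Several ingredients are classical. The tree expansion is due to Wild (1951) and McKean (1966). Graham and Méléard (1997) compared collision histories with trees to obtain the rate $1/n$ in total variation; see also Paul, Pulvirenti and Simonella (2019). Sampling independent trees has no bias, but it spends about $e^T$ collisions per sample and discards all partners.

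The closest algorithm is that of Pareschi and Wennberg (2001) and Pareschi, Trazzi and Wennberg (2010). It allots particles to the terms of the Wild sum by random rounding and reuses stored partners, so colliding particles need not be independent. Sorting as a means of variance reduction was developed by Lécot (1991) and L'Ecuyer, Lécot and Tuffin (2008). Gerber and Chopin (2015) proved a mean square error $o(1/n)$ for discrete-time particle filters. Deterministic schedules without repeated information were studied as a gossip problem by West (1982). We know of no earlier collision process for the general equation (1) whose bias or variance was proved to be $o(1/n)$.

Our schemes depend on the horizon $T$, and the particle states alone do not form a Markov process. We count collisions, not the work of preparing a schedule. The construction in Section 4 needs $n$ doubly exponential in $T$, and the exponent $\alpha$ may be very small.

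---

## 2 Collision schemes and their histories

We write $\nu(f)=\int f\,d\nu$ and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. The symbol $\mathbf D$ denotes variance, and $\mathcal E\xi$ is the mean of a random measure $\xi$. Throughout, $T>0$ and $q=1-e^{-T}$.

**Definition 2.1** A *model* consists of a measurable space $D$ and measurable maps

$$\iota:[0,1]\to D,\qquad (C_1,C_2):D^2\times[0,1]\to D^2 .$$

For uniform $\omega$, the variables $C_1(x,y,\omega)$ and $C_2(y,x,\omega)$ must have the same law. This law is $K(\,\cdot\,;x,y)$, and $\mu$ is the law of $\iota(\omega)$.

A state-dependent rate bounded by one is included by letting some collisions change nothing.

**Definition 2.2** A *scheme* is a random finite list of collisions $(t,i,j)$, with $0<t\le T$ and distinct $i,j\le n$, together with random *seeds* in $[0,1]$, one for each particle and one for each collision. Simultaneous collisions involve disjoint pairs. The joint law of all these variables depends only on $n$ and $T$.

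A scheme can be run on any model. A particle with seed $\omega$ starts at $\iota(\omega)$, and a collision with seed $\omega$ replaces the states $(x,y)$ by $(C_1,C_2)(x,y,\omega)$. The *trajectory* $\zeta_i$ records the initial state of particle $i$, its collision times and its subsequent states. Put

$$\xi=\frac1n\sum_{i=1}^n\delta_{\zeta_i},\qquad \xi_t=\frac1n\sum_{i=1}^n\delta_{\zeta_i(t)} .$$

Fix $i$ and go back from time $T$, starting with the set $A_i=\{i\}$. Whenever a member of $A_i$ collides, add its partner to $A_i$. The collisions met in this way form the *history* of $i$. A *recollision* is a collision of two particles that already belong to $A_i$.

A history without recollisions is a binary tree with times at its nodes. Its *shape* is either a leaf $\bullet$ or a pair $(\tau',\tau'')$, where $\tau'$ and $\tau''$ are the shapes of the particle and of its partner before their last collision. Let $|\tau|$ be the number of leaves and $h(\tau)$ the height, with $h(\bullet)=0$. A *flip* exchanges the two subtrees at one node. A function of shapes is *symmetric* if flips preserve it.

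If the seeds of a tree are independent and uniform, the law of the trajectory depends only on the timed tree. The law of the final state depends only on the shape:

$$\mu^{\bullet}=\mu,\qquad \mu^{(\tau',\tau'')}=\int K(\,\cdot\,;x,y)\,\mu^{\tau'}(dx)\mu^{\tau''}(dy).$$

The *Yule tree* starts with one line at time $T$ and grows back to time $0$, each line branching at rate one. Let $P$ be the law of the corresponding trajectory.

**Lemma 2.1** (Wild, McKean) *The shape of the Yule tree has the law*

$$w(\tau)=(1-q)q^{|\tau|-1}b(\tau),\qquad b(\bullet)=1,\quad b(\tau',\tau'')=\frac{b(\tau')b(\tau'')}{|\tau'|+|\tau''|-1},$$

*and $\sum_{|\tau|=k}b(\tau)=1$. Flips preserve the density of the timed tree. The marginals of $P$ solve (1); in particular $\mu_T=\sum_\tau w(\tau)\mu^\tau$. Moreover,*

$$w\{h\ge k\}\le (2T)^k/k!\,. \tag{3}$$

**Proof.** Indicating the horizon by an index and conditioning on the last collision, we get

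$$w_T(\tau',\tau'')=\int_0^Te^{-(T-s)}w_s(\tau')w_s(\tau'')\,ds .$$

Induction gives the formulas for $w$ and $b$. Summation over shapes gives (1), whose solution is unique by Gronwall's inequality. The density of a timed tree of total length $L$ is $e^{-L}$, which flips preserve. Finally, depth $k$ is reached along one of $2^k$ left-right sequences, and each requires $k$ exponential waiting times with sum at most $T$. ∎

**Lemma 2.2** *There is a model for which $\|\mathcal E\xi_T-\mu_T\|\ge q^n$ for all $n$ and $T$, however the seeds and collisions are chosen, even if the choice depends on the states.*

**Proof.** Let $D$ be the compact space of nonempty closed subsets of $[0,1]$. Take $\iota(\omega)=\{\omega\}$ and $C_1=C_2=x\cup y$. No particle ever carries more than $n$ points. By Lemma 2.1, the sets with more than $n$ points have $\mu_T$-measure $q^n$. ∎

---

## 3 General results

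In this section the schedule is built in backward time $u=T-t$. Let $R_a(u)=\{i:a\in A_i(u)\}$ be the set of descendants of particle $a$. Initially $R_a=\{a\}$, and a collision of $a$ and $b$ replaces both sets by $R_a\cup R_b$. If the two sets are disjoint, the collision is not a recollision in any history.

**Lemma 3.1** *There are absolute constants $c,C>0$ with the following property. If $n\ge C(1+T)^3e^T$, collisions can be generated in backward time so that each particle, given the whole past of the construction, collides at total rate one, and no two collisions are simultaneous. Until a stopping time $U$, only pairs with $R_a\cap R_b=\emptyset$ have positive rate, and*

$$\mathbf P(U\le T)\le\exp\Big(-\frac{c\,ne^{-T}}{(1+T)^2}\Big).$$

**Proof.** Put $N=\lceil10^6(1+T)^2e^T\rceil$ and $\ell=\ln 2N$, so that $\ell\le16(1+T)$. Divide $\{1,\dots,n\}$ into $M=\lfloor n/N\rfloor$ intervals, called *islands*, with sizes between $N$ and $2N$.

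*Construction.* Each particle $a$ carries a *cover* $J_a\supset R_a$ and is either regular or irregular. A regular cover is an interval inside the particle's own island. An irregular cover is a union of islands. At the start all particles are regular and $J_a=\{a\}$.

Let $S$ be the number of irregular particles. Let $k(x)$ be the number of regular particles whose cover contains $x$, and put $k_G=\max_{x\in G}k(x)$ for an island $G$. The *rank* of a particle is the number of islands that its cover meets. Define $U$ as the first time at which one of the conditions

$$S+\sum_Gk_G\le n/6,\qquad\text{all ranks are at most } n/(4N) \tag{4}$$

fails.

Before $U$ the rates are computed from the current state as follows, with all choices made by a fixed rule. The regular covers in $G$ can be split into at most $k_G$ classes of pairwise disjoint intervals: colour them greedily in the order of their left endpoints. List each class from left to right, and form *couples* from its first and second members, its third and fourth members, and so on.

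Call the remaining particles *single*. They are the irregular particles and at most $\sum_Gk_G$ regular ones, so there are at most $n/6$ of them. Give each single particle $a$ a couple of its own from an island that does not meet $J_a$. This can be done greedily. Indeed, by (4) such islands contain at least $n/2$ particles, hence at least $n/6$ couples.

A couple that was not given away collides at rate $1$. In each triple formed by a single particle and its couple, each of the three pairs collides at rate $1/2$. Every particle now has total rate one, and colliding particles have disjoint covers.

When a couple collides, both covers become the smallest interval containing them. When a single particle collides, it and its partner become irregular, and both receive the union of all islands meeting either cover. After $U$, let every pair collide at rate $1/(n-1)$.

*The ranks.* A rank grows only in a collision involving a single particle, and the new rank exceeds the rank of that particle by one. Put $j=\lfloor n/(4N)\rfloor$. Failure of the second condition in (4) requires a time-ordered chain of $j$ collisions in which consecutive collisions share a particle. Two given particles take part in collisions at total rate at most $2$. The expected number of such chains is therefore at most

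$$n(2T)^j/j!\le 8Nj\,(2eT/j)^j\le e^{-j}. \tag{5}$$

The last inequality holds for large $C$, since then $j/(1+T)$ is large.

*The number of single particles.* Put $\theta(u)=\frac12e^{-u/2}$ and

$$\Phi_G=\frac1\theta\ln\sum_{x\in G}e^{\theta k(x)},\qquad\Phi=\sum_G\Phi_G .$$

Let $\langle\cdot\rangle$ be the average over $G$ with weights proportional to $e^{\theta k(x)}$. Their entropy is $\theta(\Phi_G-\langle k\rangle)$. Hence

$$k_G\le\Phi_G\le\langle k\rangle+\frac\ell\theta,\qquad\frac{\partial\Phi_G}{\partial u}=\frac{\Phi_G-\langle k\rangle}2\le\frac\ell{2\theta}. \tag{6}$$

The collision of a couple increases $k(x)$ by $\delta(x)$, where $\delta=1$ on the two covers, $\delta=2$ in the gap between them, and $\delta=0$ elsewhere. Since $e^z-1\le z(1+z)$ on $[0,1]$, the increment of $\Phi_G$ satisfies

$$0\le\Delta\Phi_G=\theta^{-1}\ln\langle e^{\theta\delta}\rangle\le\min\{2,\ (1+2\theta)\langle\delta\rangle\}.$$

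Now sum $\delta(x)$ over all couples in $G$. Exactly $k(x)$ classes have a cover containing $x$, and each of them contributes at most $1$. Each other class contributes at most $2$, because its couples are consecutive. The sum is thus at most $2k_G-k(x)$. By (6),

$$\sum_{\text{couples in }G}\Delta\Phi_G\le(1+2\theta)(2k_G-\langle k\rangle)\le(1+2\theta)\Phi_G+2\ell/\theta . \tag{7}$$

The other collisions do not increase any $k(x)$. They increase $S$ by $1$ at total rate $S$, and by $2$ at total rate at most $\Phi$.

Put $A(u)=1+2(T-u)$, $B=1+2T$ and $Z=S+A\Phi$. The upward jumps of $Z$ are at most $2B$. Let $I$ be the sum of these jumps multiplied by their rates, and let $\dot Z$ be the derivative of $Z$ between jumps. By (6) and (7),

$$I\le S+2\Phi+A\big((1+2\theta)\Phi+2M\ell/\theta\big),\qquad\dot Z\le-2\Phi+AM\ell/(2\theta).$$

With $\Lambda=BM\ell/\theta$ this gives

$$\dot Z+I\le(1+2\theta)Z+\tfrac52\Lambda,\qquad I\le4Z+2\Lambda .$$

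Take

$$\eta(u)=\frac1{8B}\exp\big(-u-4(1-e^{-u/2})\big).$$

Then $\eta'=-(1+4\theta)\eta$ and $8B\eta\le e^{-u}\le2\theta$. Before $U$, the drift of $e^{\eta Z}$ divided by $e^{\eta Z}$ is at most

$$\eta'Z+\eta(\dot Z+I)+2B\eta^2I\le\big(\eta'+\eta(1+2\theta+8B\eta)\big)Z+3\eta\Lambda\le\tfrac34M\ell e^{-u/2}.$$

The integral of the right-hand side is at most $\frac32M\ell$. Also $\Phi_G(0)\le1+2\ell\le3\ell$, so $\eta(0)Z(0)\le\frac38M\ell$. Optional stopping gives $\mathbf Ee^{\eta Z}\le e^{2M\ell}$ at time $\min(U,T)$.

If the first condition in (4) fails at $U\le T$, then $Z(U)>n/6$ and $\eta(U)\ge\eta(T)$. This event therefore has probability at most

$$\exp\big(2M\ell-\eta(T)n/6\big)\le\exp\big((32-190)(1+T)n/N\big)\le e^{-n/N}.$$

Together with (5), this proves the lemma. ∎

**Theorem 3.1** *If $n\ge C(1+T)^3e^T$, there is a scheme whose number of collisions is Poisson with mean $nT/2$ and such that, for every model and every particle $i$,*

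$$\|\mathcal L(\zeta_i)-P\|\le\exp\Big(-\frac{c\,ne^{-T}}{(1+T)^2}\Big).$$

*For $T\ge1$, no collision process has a bound smaller than $\exp(-2ne^{-T})$ for all models.*

**Proof.** Reverse the time in the schedule of Lemma 3.1, and take independent uniform seeds. Before $U$, each member of $A_i$ collides at rate one, always with a particle outside $A_i$, and no two members collide at once. Follow the history of $i$ until $U$, and afterwards let its lines branch independently at rate one. The resulting tree has the transition rates of the Yule tree, and so has its law. On the event $U>T$ it coincides with the history of $i$. This coupling proves the upper bound.

The last assertion follows from Lemma 2.2, since $q^n\ge\exp(-2ne^{-T})$ for $T\ge1$. ∎

**Corollary 3.1** 1. *If $C(1+T)^3e^T\le m\le n$, there is a scheme such that, for all models and all measurable $f$ with $|f|\le1$,*

$$\|\mathcal E\xi-P\|\le\exp\big(-cme^{-T}/(1+T)^2\big),\qquad\mathbf D\xi(f)\le2m/n .$$

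2. *If $T=T_n\le\ln n-4\ln\ln n$, there are schemes with $\mathbf E(\xi(f)-P(f))^2\to0$ uniformly over models and such $f$. If $T_n-\ln n\to+\infty$, no collision processes have this property.*

**Proof.** Split the particles into groups with sizes between $m$ and $2m$, and apply Theorem 3.1 independently in each group. For the second part take $m=\lfloor n/\sqrt{\ln n}\rfloor$. In the opposite case $q^n\to1$, and Lemma 2.2 applies. ∎

---

## 4 Stratification

### 4.1 General stratification scheme

From now on $T$ is fixed. We assemble the system from finite blocks that do not collide with one another. Seeds must be independent inside a block, but different blocks may be dependent, and this leaves room for stratification. There are two kinds of blocks.

The *butterfly* $B_h(\tau)$ of a timed tree of height at most $h$ has $2^h$ particles, with addresses in $\{0,1\}^h$. If $\tau$ is a leaf, they never collide. If $\tau=(\tau',\tau'')$, the two halves run $B_{h-1}(\tau')$ and $B_{h-1}(\tau'')$. At the time of the root, particle $(0,e)$ collides with particle $(1,e)$ for every $e\in\{0,1\}^{h-1}$.

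By induction, the history of particle $(e_1,\dots,e_h)$ is the tree $\tau$ flipped at all nodes of depth $l-1$, for each $l$ with $e_l=1$. For a fixed address this operation is a bijection that preserves height and the Yule law. Consequently, butterflies used with symmetric frequencies produce histories with the same frequencies.

Butterflies of tall trees are too large. For these we use the *bare tree*, which has one particle for each leaf. At each node, the leftmost leaves of its two subtrees collide. The leftmost leaf of $\tau$ ends with shape $\tau$. Every node with subtree $(\sigma',\sigma'')$ also leaves behind one particle with final shape $(\sigma'',\sigma')$. The next lemma accounts for these particles.

Let $\kappa(\sigma,\tau)$ be the number of nodes of $\tau$, including the root, whose subtree is $\sigma$. For $e^T\le k\le n$ put

$$a_k=\frac12\Big((1-q)q^{k-1}-\frac{q^k-q^n}k\Big),\qquad a(\tau)=a_{|\tau|}b(\tau).$$

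**Lemma 4.1** *If $e^T\le|\sigma|\le n$, then $0\le a(\sigma)\le w(\sigma)/2$ and*

$$a(\sigma)+\sum_{|\sigma|\le|\tau|\le n}a(\tau)\kappa(\sigma,\tau)=w(\sigma). \tag{8}$$

**Proof.** Let $k=|\sigma|$. The inequalities follow from $k(1-q)\ge1$ and $k\le n$.

Put $g_m=\sum_{|\tau|=m}b(\tau)\kappa(\sigma,\tau)$. Then $g_k=b(\sigma)$, and splitting at the root gives $(m-1)g_m=2\sum_{l=k}^{m-1}g_l$ for $m>k$. Hence

$$g_m=\frac{2m\,b(\sigma)}{k(k+1)},\qquad m>k,$$

which is the familiar subtree count for random binary search trees. Next,

$$2ma_m=m(q^{m-1}-q^n)-(m+1)(q^m-q^n),$$

so $\sum_{m=k+1}^n2ma_m=(k+1)(q^k-q^n)$. The left-hand side of (8) is therefore $b(\sigma)\big(2a_k+(q^k-q^n)/k\big)=w(\sigma)$. ∎

**Theorem 4.1** *For $n\ge n_0(T)$ there are schemes with the following properties.*

1. *The mean number of collisions is at most $nT/2$, and for every model*
$$\|\mathcal E\xi_T-\mu_T\|\le(1-e^{-T})^n .$$
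*By Lemma 2.2, this bound is the best possible.*

2. *For every $s>0$, $\|\mathcal E\xi-P\|=O(n^{-s})$ uniformly over models.*

3. *For every model and every bounded measurable function $f$ of the trajectory, $\mathbf D\xi(f)=o(1/n)$.*

**Proof.** Put $H=\lfloor\frac13\log_2n\rfloor$ and suppose $H\ge e^T$. Call a shape *low* if $h(\tau)\le H$, and *tall* if $h(\tau)>H$ and $|\tau|\le n$. A low shape has at most $n$ leaves, and a tall one has more than $e^T$. By (3) and the Cauchy–Schwarz inequality,

$$\varepsilon_n=\sum_{h(\tau)>H}|\tau|w(\tau)=O(n^{-s})\quad\text{for every }s .$$

*Frequencies.* We shall use $na(\tau)$ bare trees of each tall shape $\tau$, on average. They supply on average $ny(\sigma)$ particles of final shape $\sigma$, where $y(\bullet)=0$ and otherwise

$$y(\sigma)=a(\sigma)\mathbf 1_{\{\sigma\text{ tall}\}}+\sum_{\tau\text{ tall}}a(\tau)\kappa(\sigma,\tau).$$

Flipping inside a marked subtree preserves $a(\tau)$ and tallness. So $y$ is symmetric, and the exchange of $\sigma'$ and $\sigma''$ in the bare tree does not affect this formula. Clearly $\sum_\sigma y(\sigma)\le\varepsilon_n$.

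A shape with at most $n$ leaves that contains a tall subtree is tall. Thus (8) gives $y(\sigma)=w(\sigma)$ for tall $\sigma$. It also gives $y(\sigma)\le w(\sigma)$ for low $\sigma$ with $|\sigma|\ge e^T$. For the finitely many smaller shapes this inequality holds for large $n$, because $\varepsilon_n\to0$. Therefore $z=w-y$ is a nonnegative symmetric function on low shapes.

*Construction.* Let $p=n\sum_{\tau\text{ tall}}a(\tau)\le n\varepsilon_n$, and assume $p\le1/2$. For each tall $\tau$, with probability $na(\tau)$, the system consists of one bare tree $\tau$ and $n-|\tau|$ idle particles. Its collision times are any admissible ones, and all seeds are independent and uniform.

With the remaining probability $1-p$ we use butterflies. For a low shape $\sigma\ne\bullet$ put

$$m_\sigma=\frac{nz(\sigma)}{(1-p)\,2^{h(\sigma)}} .$$

Fix a measurable map $\Gamma_\sigma$, independent of $n$, that turns one uniform number into all the data of $B_{h(\sigma)}(\sigma)$. These data are node times with the conditional Yule law and independent uniform seeds.

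For each $h=1,\dots,H$, lay intervals of lengths $m_\sigma$, $h(\sigma)=h$, end to end on a half-line. Choose one uniform point in each cell $[l,l+1)$, independently for all $l$ and $h$. A point that falls in the interval of $\sigma$ at relative position $v$ creates a butterfly with data $\Gamma_\sigma(v)$.

For large $n$ these blocks contain at most $nq/(1-p)+2^{H+1}\le n(1+q)/2$ particles. The remaining $r_0\ge n(1-q)/2$ particles are idle. Give them independent seeds, one uniform in each interval $[(l-1)/r_0,\,l/r_0]$.

*Bias.* The sampled points have Lebesgue intensity. Hence, in every mean of a sum over blocks, the data of a butterfly have their prescribed law. The mean fraction of particles with shape $\sigma$ is $w(\sigma)$ whenever $2\le|\sigma|\le n$. The remaining fraction is idle, so

$$\mathcal E\xi_T=\sum_{|\sigma|\le n}w(\sigma)\mu^\sigma+q^n\mu .$$

This gives the bound in part 1. The number of collisions of a particle is the length of the leftmost branch of its shape, which has mean $T$ under $w$. This gives the bound $nT/2$.

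Let $P^\sigma$ be the law $P$ conditioned on the shape $\sigma$. Both $P$ and $\mathcal E\xi$ dominate $\sum_{\sigma\text{ low}}z(\sigma)P^\sigma$, whose mass is at least $1-2\varepsilon_n$. Part 2 follows.

*Variance.* Let $|f|\le1$. The bare-tree event adds at most $4p=o(1/n)$ to the variance, so we condition on its complement. Write $n\xi(f)=X_0+X_1+\dots+X_H$, where $X_0$ comes from the idle particles and $X_h$ from the butterflies of height $h$. The variables $X_1,\dots,X_H$ are independent.

We use the standard fact that the piecewise averages of a function in $L^2[0,1]$ converge to it in $L^2$ as the mesh of the partition tends to zero. Apply it to the sum of $f$ over the butterfly with data $\Gamma_\sigma(v)$. This function of $v$ is bounded by $2^{h(\sigma)}$ and does not depend on $n$.

For fixed $\sigma$ the length $m_\sigma$ has order $n$. The cells inside its interval therefore contribute $o(n)$ to the variance, and the two boundary cells contribute $O(1)$. There are finitely many shapes of each height, so $\mathbf DX_h=o(n)$ for fixed $h$. Moreover,

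$$\mathbf DX_h\le4^h\sum_{h(\sigma)=h}m_\sigma\le 2n\,(4T)^h/h!$$

by (3). Dominated convergence gives $\sum_{h\ge1}\mathbf DX_h=o(n)$.

The same fact shows that the conditional variance of $X_0$ given $r_0$ is $o(n)$, uniformly in $r_0$. The number of butterflies of each height takes at most two adjacent values. Thus $\mathbf Dr_0\le4^{H+1}=O(n^{2/3})$, and $\mathbf DX_0=o(n)$. ∎

**Corollary 4.1** *Let $\psi(\nu)=g(\nu(f_1),\dots,\nu(f_k))$, where the $f_i$ are bounded measurable functions on $D$ and $g\in\mathbf C^2(\mathbb R^k)$. For the schemes of Theorem 4.1 and every model,*

$$\mathbf E\psi(\xi_T)-\psi(\mu_T)=o(1/n),\qquad\mathbf E\big(\psi(\xi_T)-\psi(\mu_T)\big)^2=o(1/n).$$

**Proof.** The vector with components $\xi_T(f_i)-\mu_T(f_i)$ is bounded, has mean $O(q^n)$, and has mean square $o(1/n)$. Apply Taylor's formula to $g$. ∎

For regular models, sorting gives a rate. Call a model on $\mathbb R^d$ *Lipschitz* if there are $L\ge1$ and $0<\gamma\le1$ such that $|\iota|\le L$, $|\iota(\omega)-\iota(\omega')|\le L|\omega-\omega'|^\gamma$, and

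$$|C_i(x,y,\omega)|\le L\rho,$$
$$|C_i(x,y,\omega)-C_i(x',y',\omega')|\le L\big(|x-x'|+|y-y'|+\rho|\omega-\omega'|^\gamma\big)$$

whenever the states have norm at most $\rho$ and $\rho\ge1$. Kac's rotation through the angle $2\pi\omega$, with Hölder continuous $\iota$, is an example.

**Theorem 4.2** *For a Lipschitz model and fixed $T$ there is $\alpha>0$ with the following property. For large $n$ there are collision processes, with state-dependent pairing, that satisfy both bounds in part 1 of Theorem 4.1 and have $\mathbf D\xi_T(f)=O(n^{-1-\alpha})$ for every bounded Lipschitz $f$.*

**Proof.** Put $k=\lfloor\epsilon\ln n\rfloor$ and $g=\lfloor n^{1/10}\rfloor$, with $\epsilon$ small. We modify the butterfly case. For $2\le|\sigma|\le k$, let $m'_\sigma$ be the largest multiple of $g^3$ not exceeding $m_\sigma$. Shorten the sampling interval of $\sigma$ by $m'_\sigma$, and combine $m'_\sigma$ butterflies into one array. Different arrays are independent.

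Each leaf population of an array receives stratified seeds, as the idle particles did. At a node, two independent populations of the same size $r$ meet. Here $g^3$ divides $r$, and all states have norm at most $\rho=L^{k+1}$.

To pair them, cover this ball by $O(\delta^{-d})$ cubes of diameter $\delta\rho$, where $\delta=g^{-1/(d+2)}$. List each population cube by cube and cut the list into $g$ equal groups. All but $O(\delta^{-d})$ groups have diameter at most $\delta\rho$. Also cut $[0,1]$ into $g$ equal intervals.

For each triple consisting of a group from the first population, a group from the second and an interval, make $r/g^3$ collisions. Assign the members of each group to its collisions by a uniform permutation, and take each seed uniform in its interval. All these choices are independent.

Given the two populations, the sum of $f$ over the outgoing particles has mean

$$\frac1r\sum_{x,y}F(x,y),\qquad F(x,y)=\int_0^1\big(f(C_1)+f(C_2)\big)(x,y,\omega)\,d\omega . \tag{9}$$

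By independence and induction, the mean empirical measure of the array is the average of $\mu^\tau$ over all shapes $\tau$ obtained from $\sigma$ by flips. Since $m'_\sigma$ is symmetric, $\mathcal E\xi_T$ is unchanged. So is the mean number of collisions.

Let $f$ be $1$-Lipschitz. A transposition in a group of diameter $\Delta$ changes the sum by at most $4L\Delta$. Resampling one seed changes it by at most $2L\rho g^{-\gamma}$. Exposing the permutations and seeds one entry at a time bounds the conditional variance by

$$O\big(rL^2\rho^2(\delta^2+\delta^{-d}/g+g^{-2\gamma})\big)=O(nL^2\rho^2g^{-\beta}),\qquad\beta=\min\Big\{2\gamma,\frac2{d+2}\Big\}.$$

Leaf populations obey the same bound.

Let $v'$ and $v''$ be the largest variances of sums of $1$-Lipschitz functions over the two incoming populations. The function $F$ is $2L$-Lipschitz in each argument. Conditioning on one population shows that (9) has variance at most $4L^2(v'+v'')$. There are at most $4^k$ arrays, each with at most $2k$ nodes and leaves. Their total contribution to $\mathbf D(n\xi_T(f))$ is therefore $O(L_1^kng^{-\beta})$, where $L_1$ depends only on $L$.

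For bounded $f$, the sampled blocks with $|\sigma|\le k$ contribute $O(16^kg^3)$. Those with $|\sigma|>k$ contribute

$$O\Big(n\sum_{|\sigma|>k}2^{h(\sigma)}w(\sigma)\Big)=O(nq^{k/2}).$$

Idle particles contribute $O(n^{2/3}+n^{1-2\gamma})$, and the bare-tree event contributes $O(n^2p)$. For small $\epsilon$, all these terms are $O(n^{1-\alpha})$ with some $\alpha>0$. ∎

### 4.2 Examples

**Example 1. The usual process.** Add a state $\dagger$ to the model of Lemma 2.2. Both colliding particles enter it if their sets intersect, or if one of them is already there. Then $\mu_T\{\dagger\}=0$. A particle whose history contains a recollision ends in $\dagger$, whatever the initial seeds.

In Kac's process, a history with $k$ members grows at rate $k(n-k)/(n-1)$ and has a recollision at rate $k(k-1)/(2(n-1))$. For fixed $T$ the bias is therefore at least a constant times $1/n$, even with stratified initial states.

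Further, the probability of reaching $s\sqrt n$ members without a recollision is at most $\exp(-s^2/4+o(1))$. The time until this size or a recollision is reached is dominated by a sum of independent exponential variables, with mean $\ln(s\sqrt n)+O(1)$ and bounded variance. Hence the bias tends to one if $T-\frac12\ln n\to+\infty$. The schemes of Corollary 3.1 last asymptotically twice as long.

**Example 2. The lower bound for an energy-conserving model.** Let a collision rotate $(x,y)\in\mathbb R^2$ through $\pm\pi/4$, with equal probabilities. Let $\mu$ be a nonatomic law on a Cantor set that is linearly independent over $\mathbb Q(\sqrt2)$. Such sets exist by Mycielski (1964).

Every particle state is a combination of at most $n$ points of this set, with coefficients in $\mathbb Q(\sqrt2)$. Under $\mu^\tau$ the unique such representation almost surely uses $|\tau|$ points. So the conclusion of Lemma 2.2 holds for this version of Kac's model as well.

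**Example 3. Free motion.** The upper bounds of Section 3 and parts 2 and 3 of Theorem 4.1 use only the laws of timed histories. They remain valid when the collision map depends measurably on time. In the coordinates $(x-tv,v)$, this covers spatially inhomogeneous equations with a bounded mollified collision kernel.

**Example 4. Hard spheres.** Consider the homogeneous Boltzmann equation in $\mathbb R^3$ with collision rate $|v-v_*|$. Let $\mu$ have a density with $\int e^{a|v|^2}d\mu<\infty$ for some $a>0$. The energy-conserving solution then satisfies $\sup_t\int e^{a'|v|^2}d\mu_t<\infty$ for some $a'>0$; see Bobylev (1997) and Alonso et al. (2013).

Replace the rate by $\min(|v-v_*|,R)$. The truncated collision operator is $3R$-Lipschitz in total variation on probability measures. Along $\mu_t$ it differs from the true operator by $O(e^{-c_1R^2})$ for some $c_1>0$. By Gronwall's inequality, the two solutions differ by $O(e^{3RT-c_1R^2})$ on $[0,T]$.

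After a change of time, the truncated equation has the form (1) with horizon $RT$. Take $R=(\ln n)^{3/4}$ and apply Corollary 3.1 with $m=\lceil e^{2RT}\rceil$. The resulting system conserves momentum and energy and attempts $nRT/2$ collisions on average. For fixed $T$ and bounded measurable observables, its variance is at most $n^{-1+o(1)}$ and its bias is $O(n^{-s})$ for every $s$.

---

## References

1. Alonso, R., Cañizo, J.A., Gamba, I. and Mouhot, C. (2013). A new approach to the creation and propagation of exponential moments in the Boltzmann equation, *Communications in Partial Differential Equations*, **38**, 155–169.

2. Bobylev, A.V. (1997). Moment inequalities for the Boltzmann equation and applications to spatially homogeneous problems, *Journal of Statistical Physics*, **88**, 1183–1214.

3. Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo, *Journal of the Royal Statistical Society B*, **77**, 509–579.

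4. Golyandina, N. and Nekrutkin, V. (2000). Estimation errors for functionals on measure spaces, In *Advances in Stochastic Simulation Methods*, Birkhäuser, Boston.

5. Graham, C. and Méléard, S. (1997). Stochastic particle approximations for generalized Boltzmann models and convergence estimates, *Annals of Probability*, **25**, 115–132.

6. Kac, M. (1956). Foundations of kinetic theory, In *Proceedings of the Third Berkeley Symposium*, **3**, 171–197.

7. Lécot, C. (1991). A quasi-Monte Carlo method for the Boltzmann equation, *Mathematics of Computation*, **56**, 621–644.

8. L'Ecuyer, P., Lécot, C. and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains, *Operations Research*, **56**, 958–975.

9. McKean, H.P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas, *Archive for Rational Mechanics and Analysis*, **21**, 343–367.

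10. Mycielski, J. (1964). Independent sets in topological algebras, *Fundamenta Mathematicae*, **55**, 139–147.

11. Pareschi, L., Trazzi, S. and Wennberg, B. (2010). Adaptive and recursive time relaxed Monte Carlo methods for rarefied gas dynamics, arXiv:1009.2768.

12. Pareschi, L. and Wennberg, B. (2001). A recursive Monte Carlo method for the Boltzmann equation in the Maxwellian case, *Monte Carlo Methods and Applications*, **7**, 349–357.

13. Paul, T., Pulvirenti, M. and Simonella, S. (2019). On the size of chaos in the mean field dynamics, *Archive for Rational Mechanics and Analysis*, **231**, 285–317.

14. West, D.B. (1982). Gossiping without duplicate transmissions, *SIAM Journal on Algebraic and Discrete Methods*, **3**, 418–419.

15. Wild, E. (1951). On Boltzmann's equation in the kinetic theory of gases, *Proceedings of the Cambridge Philosophical Society*, **47**, 602–609.
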